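\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\med}{med}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\Narrow}{\textsc{Narrow}}
\newcommand{\Sweep}{\textsc{Sweep}}

\title{Hesitant Adaptive Search with Sweeping:\\ Optimal Bounds for Global Optimization with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Idealized adaptive random search optimizes a Lipschitz function with a number of exact evaluations that is linear in the dimension $n$. For noisy evaluations, Linz and Zabinsky introduced Hesitant Adaptive Search with Estimation (HAS-E) and obtained a bound that is cubic in $n$ and quadratic in the ratio $\rho$ of the noise to the resolution of the level sets. We introduce Hesitant Adaptive Search with Sweeping, which moves the sampling level through a wide confidence interval instead of making that interval narrow. With a weaker sampler, and with noise that only has bounded variance, its expected cost is linear in $n$ for fixed $\rho$, and the factor $\rho^2$ is replaced by $(\rho\ln\ln\rho)^{2/3}/\ln\rho$. A lower bound in the same sampling model matches this rate, logarithms included. For convex objectives, a variant pays for noise only through an additive term that is independent of $n$. On a cone it costs $O(n\ln n)$, whereas HAS-E costs $\Omega(n^3)$ with any fixed number of replications.
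\end{abstract}

\section{Introduction}

Adaptive random search makes progress by steering its sampling distribution toward better level sets. Pure Adaptive Search \cite{ZS} and Hesitant Adaptive Search (HAS) \cite{BW,WZK} are idealizations that show what this can achieve: on Lipschitz problems, the expected number of evaluations is linear in the dimension $n$. When the objective is the mean of a simulation output, the level to aim for is unknown, and learning it costs replications.

Linz and Zabinsky \cite{LZ} quantified this cost. Their algorithm, HAS-E, samples below an upper confidence bound for the best value so far. Their main theorem bounds the expected number of function evaluations, and on Lipschitz problems the bound is cubic in $n$. They suggested that effort is better spent on sampling than on estimation. To our knowledge their bound has not been improved. Later linear bounds for branching and surrogate methods \cite{BASSO} concern the sampling mechanism, not the cost of estimation. Rates under noise are known for nonadaptive sampling \cite{CG,ZhS}. Subcubic bounds are also known for convex functions in a different model, which has no level set sampler \cite{ODG}.

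This paper determines the best division of effort between sampling and estimation. We describe Hesitant Adaptive Search with Sweeping (HAS-S), which locates the best value only roughly and then samples at a descending grid of levels across the remaining uncertainty. Unlike HAS-E, it never compares true objective values and does not need normally distributed estimates.

Our main result is Theorem~\ref{thm:main}. It removes a factor $n^2$ from Theorem~3 of \cite{LZ} and lowers the exponent of the noise level from $2$ to $2/3$. Corollary~\ref{cor:lip} gives the resulting bound that is linear in dimension. Theorem~\ref{thm:convex} treats convex problems with all dependence on $n$ explicit. Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:main} is optimal up to a constant factor, and Theorem~\ref{thm:hase} shows that a sharper analysis of HAS-E could not give these gains.

\section{Preliminaries}

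We study the problem
\begin{equation}\tag{$P$}
\min_{x\in S} f(x),\qquad f(x)=E[g(x,\chi)],
\end{equation}
where $S\subset\mathbb R^n$ is compact, with positive volume and diameter $d$. The function $f$ is measurable, has finite supremum $y^*$, and attains its minimum $y_*$ at a point $x_*$. Fix a probability distribution $\zeta$ on $S$ and an accuracy $\epsilon>0$, and write
\[
S_y=\{x\in S:f(x)<y\},\quad p(y)=\zeta(S_y),\quad a=y_*+\epsilon,\quad \Lambda=\ln\frac1{p(a)}.
\]
We assume $p(a)>0$.

A search starts from a point $X_0$ drawn from $\zeta$ and performs operations of two kinds.
\begin{itemize}
\item A \emph{request at level $t$} obtains a point of $S$ from a sampler.
\item A \emph{replication} at a point $x$ already obtained returns $g(x,\chi)$. Given the past, it has mean $f(x)$ and variance at most $\sigma^2$, where $\sigma>0$.
\end{itemize}
The \emph{record} $\bar Y$ is the smallest true value among the points obtained so far. It is not observed. Let $N$ be the number of operations until $\bar Y\le a$. Requests and replications are both counted, so $N$ bounds the number of function evaluations even if every sampled point is charged as one.

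\begin{assumption}\label{as}\
\begin{enumerate}[(i)]
\item There is $0<\gamma\le1$ such that a request at a level $t>\bar Y$ with $p(t)>0$ returns a point $X$ with
\[
P\big(f(X)<y\mid\text{past}\big)\ge\gamma\,\frac{p(y)}{p(t)}\qquad\text{for all }y\le t.
\]
\item There are $0<q<1$ and $\kappa>0$ such that $p(y)\ge q\,p(y+\kappa)$ for all $y\ge a$.
\end{enumerate}
\end{assumption}

The sampler of \cite{LZ} draws from the restriction of $\zeta$ to $S_t$ with a bettering probability of at least $\gamma$, and otherwise stays where it is. It therefore satisfies (i). One may also take $\zeta$ uniform when the sampler uses another distribution whose restrictions to level sets dominate the uniform ones, which is the form of dominance used in the proofs of \cite{LZ}.

Condition (i) asks less than that sampler provides. A point that does not better may be arbitrary, and nothing is promised unless $S_t$ contains a point already obtained. The second relaxation matters. A sampler that honored every level could be used to skip the search, by lowering $t$ in steps of $\epsilon$. Neither HAS nor the analysis in \cite{LZ} credits the sampler with this power, and neither do we.

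For uniform $\zeta$, condition (ii) holds with $\kappa$ equal to the constant $\kappa_q$ of \cite{LZ}. That constant is defined by the same ratio over all levels above $y_*$, whereas we need only the levels from $a$ upward.

HAS-E makes $R$ replications at each new point. Whenever the true value of the point is a new record, it resets its level to the sample mean plus $\sigma z_{\alpha/2}/\sqrt R$, where $z_{\alpha/2}\ge0$ is the upper $\alpha/2$ normal quantile. Let $\zeta$ be uniform, and let $r\le d$ be the radius of the largest ball about $x_*$ inside $S_a$. For normally distributed estimates and a suitable $R$, Theorem~3 of \cite{LZ} bounds the expected number of function evaluations by
\begin{equation}\label{eq:LZ}
\left(\frac q{1-q}+\frac{n\ln(1/q)}{(1-q)^2}\right)^2
\left(\frac{2z_{\alpha/2}\,d}{r}\cdot\frac\sigma{\kappa_q}\right)^2
\left(1+\frac{\Lambda}{\gamma(1-\alpha)q}\right).
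\end{equation}
For fixed $q$ and $\alpha$, and $\Lambda\ge1$, this has order $n^2(d/r)^2(\sigma/\kappa_q)^2\Lambda/\gamma$. Without noise, HAS needs at most $1+\Lambda/\gamma$ iterations on average \cite{BW}.

Our bounds are stated in terms of
\[
\rho=\max\{16,\sigma/\kappa\},\qquad \Psi(\rho)=\frac{(\rho\ln\ln\rho)^{2/3}}{\ln\rho}.
\]
The letters $C,c$ denote positive absolute constants, and $C_q,c_q$ depend only on $q$.

\section{Hesitant Adaptive Search with Sweeping (HAS-S)}

A request is sure to be useful when its level lies above the record by at most $\kappa$. HAS-E finds such a level by estimation alone, which takes on the order of $\sigma^2/\kappa^2$ replications. Suppose instead that the record is located only to within $w$, and that all $w/\kappa$ candidate levels are tried. The cost is then about $\sigma^2/w^2+w/\kappa$, whose minimum has order $\rho^{2/3}$. HAS-S carries out this plan with three procedures.

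\medskip\noindent
\Select$(t,m,R)$, for $m\ge1$ and $R>0$. Round $m$ up to a power of two and make that many requests at level $t$. Play a knockout tournament among the points, with a fixed pairing. In stage $j=0,1,\ldots$, give each survivor $\lceil(3/2)^jR\rceil$ new replications, and keep the member of each pair with the smaller sample mean. Return the winner $\hat x$ and the mean $\hat y$ of $\lceil R\rceil$ new replications at $\hat x$.

\medskip\noindent
\Narrow$(l,u,\delta)$, for $l<u$ and $0<\delta\le1/20$. Put $\Delta=(u-l)/4$ and obtain $\hat y$ from
\[
\text{\Select}\big(l+\Delta,\ \gamma^{-1}\ln(1/\delta),\ (9\sigma/(\delta\Delta))^2\big).
\]
Return $(l,u-\Delta)$ if $\hat y\le l+2\Delta$, and $(l+\Delta,u)$ otherwise.

\medskip\noindent
\Sweep$(l,u,s,m)$. For $j=0,1,\ldots,\lceil(u-l)/s\rceil$, in this order, make $\lceil m\rceil$ requests at level $u-js$. Make no replications.

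\medskip
The first two procedures adapt known devices: elimination with increasing sample sizes \cite{EMM,FOPS,FRPU} and noisy bisection \cite{FRPU,KK}. The self-correcting update in Step~3 below is in the spirit of the backtracking search of \cite{FRPU}.

The inputs of HAS-S are $\sigma,\gamma,q$ and $\kappa$. Since $\sigma$ is only an upper bound, we increase it if necessary so that $\sigma=\rho\kappa$. Set
\begin{gather*}
W=250\sigma,\qquad w=\sigma(\rho\ln\ln\rho)^{-1/3},\qquad K=\rho^{1/4},\\
I=\lceil\log_{4/3}(2W/w)\rceil,\qquad j_0=2\lceil\log_{1/q}K\rceil+2,\qquad \delta_i=\frac1{20i^2}.
\end{gather*}

\noindent\textbf{Hesitant Adaptive Search with Sweeping (HAS-S)}
\begin{itemize}
\item\textbf{Step 0:} Let $T_0$ be one replication at $X_0$, and let $k=0$.
\item\textbf{Step 1 (coarse sweep):} Run \Sweep$(T_k,\,T_k+2W,\,w,\,2K/\gamma)$.
\item\textbf{Step 2 (fine sweep):} Carry out this step with probability $1/\log_2K$, independently of the past. Start from $(l,u)=(T_k,T_k+2W)$. For $i=I,\ldots,1$, replace $(l,u)$ by \Narrow$(l,u,\delta_i)$. Then run \Sweep$(l-w,\,u,\,\kappa,\,\ln(2j_0)/(\gamma q))$.
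\item\textbf{Step 3 (tracking):} Obtain $\hat y$ from \Select$(T_k,6/\gamma,1)$ and put
\[
T_{k+1}=\min\{\hat y-W,\ T_k+W\}.
\]
Increase $k$ by one and go to Step 1.
\end{itemize}

Step~3 steers the window $[T_k,T_k+2W)$ toward the record. The coarse sweep makes progress unless $p$ grows by more than a factor $K$ just above the record. In that case the fine sweep is needed, but it then gains about $\log_2K$ times as much, so it can be run correspondingly less often.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the number of requests and replications that HAS-S makes to reach a value of at most $y_*+\epsilon$ satisfies
\begin{equation}\label{eq:main}
E[N]\le\frac{C_q}{\gamma}\,(\Lambda+\ln\rho)\,\Psi(\rho).
\end{equation}
\end{theorem}
\noindent\textbf{Proof:} Deferred to Appendix~\ref{app:upper}.

\medskip
Compared with \eqref{eq:LZ}, the factor $n^2(d/r)^2$ has disappeared and the noise enters with exponent $2/3$. HAS-S calls the sampler more often than HAS-E, and these calls are included in \eqref{eq:main}. The next corollary is the counterpart of the cubic bound in \cite[Corollary~4]{LZ}.

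\begin{corollary}\label{cor:lip}
Suppose in addition that $\zeta$ is uniform, $S$ is convex, $f$ has Lipschitz constant at most $\mathcal L$, and $\epsilon\le\mathcal Ld$. Then
\[
E[N]\le\frac{C_q}{\gamma}\left(n\ln\frac{\mathcal Ld}{\epsilon}+\ln\rho\right)\Psi(\rho),
\]
which is $O(n)$ when the other parameters are fixed.
\end{corollary}
\noindent\textbf{Proof:} As in \cite{ZS}, contracting $S$ toward $x_*$ by any factor less than $\epsilon/(\mathcal Ld)$ gives a subset of $S_a$. Hence $\Lambda\le n\ln(\mathcal Ld/\epsilon)$. \qed

\section{Sweeping for Convex Problems (HAS-SC)}

Corollary~\ref{cor:lip}, like the cubic bound, holds $\kappa$ fixed as $n$ grows. On a given family of problems, $\kappa$ may shrink with $n$. For convex $f$ and uniform $\zeta$, inequality \eqref{eq:convex} below allows $q=1/e$ and $\kappa=\epsilon/n$. On convex Lipschitz problems, \eqref{eq:main} then has order $n^{5/3}$ up to logarithms, while the same substitution in \eqref{eq:LZ} gives $n^5$. We can do better by letting the spacing of the sweep follow the distance to the optimum.

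Suppose a number $D\ge\max\{y^*-y_*,\epsilon\}$ is known, such as $D=\mathcal Ld$. Put $J=\lceil\log_{8/7}(6D/\epsilon)\rceil$.

\medskip
\noindent\textbf{HAS-S for Convex Problems (HAS-SC)}
\begin{itemize}
\item\textbf{Step 0:} Let $\hat y$ be the mean of $\lceil16\sigma^2/D^2\rceil$ replications at $X_0$, and put $(l,u)=(\hat y-2D,\hat y+D)$.
\item\textbf{Step 1:} For $i=J,\ldots,1$, do the following. Put $H=u-l$ and run \Sweep$(l,\,u,\,H/(8n),\,e\gamma^{-1}\ln(8n/\delta_i))$. Replace $(l,u)$ by \Narrow$(l,u,\delta_i)$, and then decrease $l$ by $H/8$.
\item\textbf{Step 2:} Return the winner $\hat x$ of \Select$(u,3/\gamma,(320\sigma/\epsilon)^2)$.
\end{itemize}

\begin{theorem}\label{thm:convex}
Let $S$ and $f$ be convex, let $\zeta$ be uniform, and let Assumption~\ref{as}(i) hold. HAS-SC makes at most
\begin{equation}\label{eq:convexcost}
\frac C\gamma\left(nJ\ln(nJ)+\frac{\sigma^2}{\epsilon^2}\right)
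\end{equation}
operations, and $f(\hat x)\le y_*+\epsilon$ with probability at least $1/2$. If it is run repeatedly, $E[N]$ is at most twice \eqref{eq:convexcost}.
\end{theorem}
\noindent\textbf{Proof:} Deferred to Appendix~\ref{app:upper}.

\medskip
In \eqref{eq:convexcost} the cost of noise is added to the cost of dimension instead of multiplying it. The algorithm also identifies a good point, which is more than sampling one.

\section{Lower Bounds}

Call a search \emph{value-based} if it refers to points only by their order of arrival, and chooses each operation from the earlier replication outcomes and independent randomization. HAS-S is value-based.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $0<q<1$, $0<\gamma\le1$, $\epsilon,\kappa>0$, $\sigma\ge16\kappa$ and $\Lambda_0\ge3\ln(\rho/q)$. Take $S=[0,1]^n$, uniform $\zeta$, and independent normal noise of variance $\sigma^2$. For every value-based search there are an objective with $\Lambda\le\Lambda_0$ and a sampler, together satisfying Assumption~\ref{as}, such that
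\[
E[N]\ge\frac{c_q}{\gamma}\,\Lambda_0\,\Psi(\rho).
\]
\end{theorem}
\noindent\textbf{Proof:} Deferred to Appendix~\ref{app:lower}.

\medskip
In this range, Theorems~\ref{thm:main} and \ref{thm:lower} determine the worst-case cost jointly in $\Lambda_0$, $\rho$ and $\gamma$, up to a factor depending only on $q$.

HAS-E is not value-based, because it is told when a true value is a record. We therefore bound its cost separately. HAS-E is undefined when its level set is empty, and we resolve this in its favor by letting the next point be $x_*$.

\begin{theorem}\label{thm:hase}
Let $f(x)=4\epsilon\|x\|$ on the unit ball of $\mathbb R^n$, with uniform $\zeta$, bettering probability one, and independent normal noise of variance $\sigma^2$. There is $n_0$, depending only on $\sigma/\epsilon$, with the following property. For $n\ge n_0$, every fixed $R\ge1$ and every $\alpha$, the expected number of function evaluations that HAS-E makes to reach a value of at most $\epsilon$ is at least $c\,n^3\sigma^2/\epsilon^2$.
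\end{theorem}
\noindent\textbf{Proof:} Deferred to Appendix~\ref{app:lower}.

\medskip
On the same problem, with the same sampler, Theorem~\ref{thm:convex} applies with $D=4\epsilon$ and gives $O(n\ln n+\sigma^2/\epsilon^2)$.

\section{Discussion and Conclusion}

Under Assumption~\ref{as}, and for $\Lambda\ge3\ln(\rho/q)$, noise multiplies the worst-case cost $\Lambda/\gamma$ of hesitant search by a factor of exact order $\Psi(\rho)$. This confirms and quantifies the suggestion of Linz and Zabinsky that sampling deserves more of the effort. Up to logarithms, it suffices to estimate the record to within $\sigma^{2/3}\kappa^{1/3}$, which is much coarser than the resolution $\kappa$ of the level sets.

Like the earlier frameworks, HAS-S presupposes a sampler that is hard to implement for general objectives. The optimality statement concerns value-based searches and the worst sampler permitted by Assumption~\ref{as}. A particular sampler, or a method that uses the coordinates of the points, may do better. We do not know whether the logarithms in Theorem~\ref{thm:convex} are necessary, or whether \eqref{eq:main} can be attained without knowing $\kappa$ and $\gamma$.

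\begin{appendices}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Lemmas on the Three Procedures}

Probabilities in this subsection are conditional on the entire past at the time a procedure is called, including the true values. Levels used only in the analysis may depend on that past.

For $p(y)>0$, define $\med(y)=\sup\{v:p(v)\le p(y)/2\}$. This is nondecreasing in $y$. Since $p$ is nondecreasing and left-continuous, we have $p(\med(y))\le p(y)/2$ and $\med(y)<y$. Also $p(v)>p(y)/2$ for $v>\med(y)$. Letting $v\downarrow\med(y)$ in Assumption~\ref{as}(i) shows that a request at a level $t>\bar Y$ with $t\ge y$ satisfies
\begin{equation}\label{eq:med}
P\big(f(X)\le\med(y)\big)\ge\frac{\gamma\,p(y)}{2p(t)}.
\end{equation}
The record never increases, so a level that is above it remains so.

\begin{lemma}\label{lem:select}
\Select$(t,m,R)$ makes at most $10m(R+1)$ operations. If $\mu$ is the smallest true value among its points, then
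\[
E[f(\hat x)-\mu]\le8\sigma/\sqrt R,\qquad E|\hat y-\mu|\le9\sigma/\sqrt R.
\]
If $t>\bar Y$ and $p(t)>0$, then $P(\mu\ge t)\le e^{-\gamma m}$ and $P(\mu>\med(t))\le e^{-\gamma m/2}$.
\end{lemma}

\begin{proof}
With $m'\le2m$ points, the number of operations is at most
\[
m'+\sum_{j\ge0}m'2^{-j}\big((3/2)^jR+1\big)+R+1\le m'(5R+4).
\]
Condition on the points and fix one of value $\mu$. Let $x^{(j)}$ be the survivor, after $j$ stages, of the part of the tournament that contains it. Then $f(x^{(j+1)})-f(x^{(j)})$ is at most the absolute difference of the two estimation errors in the match played by $x^{(j)}$. Replication errors are martingale differences, so this absolute difference has expectation at most $\sigma\sqrt{2/R}\,(2/3)^{j/2}$. The sum over $j$ is less than $8\sigma/\sqrt R$. The final estimate adds an expected error of at most $\sigma/\sqrt R$. The last two claims follow by applying Assumption~\ref{as}(i) and \eqref{eq:med}, with $y=t$, to each request in turn.
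\end{proof}

Say that $(l,u)$ is \emph{valid for} $y$ if $l\le y$, $\bar Y\le y$ and $\bar Y<u$. A decrease of the record preserves this property.

\begin{lemma}\label{lem:narrow}
If $p(y)>0$ and $(l,u)$ is valid for $y$, then the pair returned by \Narrow$(l,u,\delta)$ is valid for $y$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Put $t=l+\Delta$. By Lemma~\ref{lem:select} and Markov's inequality, with probability at least $1-2\delta$ we have both $|\hat y-\mu|<\Delta$ and, if $t>y$, $\mu<t$. Suppose this occurs. If $\hat y\le l+2\Delta$, the record is now at most $\mu<l+3\Delta=u-\Delta$. Otherwise $\mu>t$, which forces $t\le y$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $v_0>\cdots>v_j$, where all terms except possibly the last are levels of \Sweep$(l,u,s,m)$. Suppose that $v_0>\bar Y$ and that $p(v_{i+1})\ge\beta p(v_i)>0$ for all $i<j$. Then $\bar Y<v_j$ after the sweep with probability at least $1-je^{-\gamma\beta m}$.
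\end{lemma}

\begin{proof}
If $\bar Y<v_i$ when the sweep arrives at $v_i$, each request there has value below $v_{i+1}$ with conditional probability at least $\gamma\beta$. All of them fail with probability at most $e^{-\gamma\beta m}$. Sum over the first index at which this happens.
\end{proof}

\subsection{Progress of the Record}

Let $\bar Y_k$ be the record at the start of iteration $k$ of HAS-S. Define $V(y)=0$ for $y\le a$, and
\[
V(y)=\log_2\frac{p(y)}{p(a)}+\log_2\frac{p(y+w)}{p(a)}+\log_2K\qquad\text{for }y>a.
\]
The function $V$ is nondecreasing and $0\le V\le2\Lambda/\ln2+\log_2K$. Note that $K\ge2$.

\begin{lemma}\label{lem:progress}
If $\bar Y_k>a$ and $T_k\le\bar Y_k<T_k+2W$, then, given the past,
\[
E[V(\bar Y_k)-V(\bar Y_{k+1})]\ge3/8.
\]
\end{lemma}

\begin{proof}
Write $y=\bar Y_k$.

\emph{Case 1: $p(y+w)\le Kp(y)$.} The coarse sweep has a level in $(y,y+w]$. By \eqref{eq:med}, each request at that level has value at most $\med(y)$ with probability at least $\gamma/(2K)$. With probability at least $1-1/e$, we therefore have $p(\bar Y_{k+1})\le p(y)/2$, and then $V$ falls by at least one.

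\emph{Case 2: $p(y+w)>Kp(y)$.} Put $z=\max\{a,y-w\}$. We claim that $V$ falls by at least $\log_2K$ on the event
\begin{equation}\label{eq:event}
\bar Y_{k+1}\le z\quad\text{or}\quad p(\bar Y_{k+1})\le p(y)/K.
\end{equation}
If $\bar Y_{k+1}\le a$, this holds because $V(y)\ge\log_2K$. If $a<\bar Y_{k+1}\le y-w$, then $p(\bar Y_{k+1}+w)\le p(y)<p(y+w)/K$, so the second term of $V$ gives the decrease. In the remaining case the first term gives it. Step~2 is run with probability $1/\log_2K$, so it suffices to show that, when run, it produces \eqref{eq:event} with probability at least $3/8$.

The initial pair in Step~2 is valid for $y$. By Lemma~\ref{lem:narrow}, so is the final pair $(l,u)$, except with probability at most $2\sum_i\delta_i<1/4$. Condition on the past at the start of the fine sweep and suppose $(l,u)$ is valid. Let $v_0=u$ if $u\le y$, and otherwise let $v_0$ be the lowest level of the fine sweep above $y$. Then $\bar Y<v_0\le y+\kappa$, so $p(v_0)\le p(y)/q$. If $v_0\le z$, then \eqref{eq:event} already holds.

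Otherwise we build a chain of levels. Given a sweep level $v_i>z$, proceed as follows.
\begin{itemize}
\item If $p(z)\ge q\,p(v_i)$, put $v_{i+1}=z$ and stop.
\item If not, let $v_{i+1}$ be the lowest sweep level $v$ with $p(v)\ge q\,p(v_i)$.
\end{itemize}
In the second case $v_{i+1}>z$, and Assumption~\ref{as}(ii) forces $v_i-\kappa>z$. Since $z\ge l-w$, the number $v_i-\kappa$ is a sweep level. Since $z\ge a$, it satisfies $p(v_i-\kappa)\ge q\,p(v_i)$. Hence $v_{i+1}<v_i$.

Cut the chain off after $j_0$ links. If it has not reached $z$, the minimality of $v_{i+1}$ gives $p(v_{i+2})<q\,p(v_i)$ throughout, so
\[
p(v_{j_0})\le q^{j_0/2-1}p(y)\le p(y)/K.
\]
In either case, a record below the last term of the chain implies \eqref{eq:event}. By Lemma~\ref{lem:sweep} with $\beta=q$, this has probability at least $1-j_0e^{-\ln(2j_0)}=1/2$. Finally, $\frac34\cdot\frac12=\frac38$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

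Let $\tau=\min\{k:\bar Y_k\le a\}$. Call an iteration $k<\tau$ \emph{high} if $T_k>\bar Y_k$, \emph{low} if $T_k\le\bar Y_k-2W$, and \emph{centered} otherwise. Lemma~\ref{lem:progress} covers the centered iterations, and we introduce one further potential for each of the other two types. By drift we mean the expected change over an iteration, given the past. Let $\mu$ be the smallest true value sampled in Step~3 and let $\eta=|\hat y-\mu|/W$. By Lemma~\ref{lem:select}, the conditional mean of $\eta$ is at most $9/250$.

\medskip\noindent\emph{Low iterations.} Put $L_k=(\bar Y_k-T_k)^+/W$. Since $\bar Y_{k+1}\le\min\{\mu,\bar Y_k\}$, the update in Step~3 gives
\[
L_{k+1}\le\max\{1+\eta,\ L_k-1\}.
\]
In a low iteration $L_k\ge2$, so $L_{k+1}-L_k\le\eta-1$. The drift of $L_k$ is thus at most $-1/2$ in a low iteration, and at most $3/2$ in any iteration.

\medskip\noindent\emph{High iterations.} For $t>a$ let $F(t)=\med(t)-W/2$. Define $\phi(t)=0$ for $t\le a$ and $\phi(t)=1+\phi(F(t))$ for $t>a$. The map $F$ is nondecreasing, with $F(t)\le t-W/2$ and $p(F(t))\le p(t)/2$. Therefore $\phi$ is well defined and nondecreasing, and
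\[
\phi(t+W)\le\phi(t)+2,\qquad\phi(t)\le1+\Lambda/\ln2.
\]
Put $\Phi_k=\phi(\max\{T_k,\bar Y_k-W\})$. Since $T_{k+1}\le T_k+W$, we always have $\Phi_{k+1}\le\Phi_k+2$. In a low iteration $T_{k+1}\le\bar Y_k-W$, so $\Phi_{k+1}\le\Phi_k$.

In a high iteration, $T_k>a$ and $\Phi_k=\phi(T_k)$. By Lemma~\ref{lem:select}, both $\mu\le\med(T_k)$ and $\eta\le1/2$ hold except with probability at most $e^{-3}+18/250<1/6$. When they hold, $T_{k+1}$ and $\bar Y_{k+1}-W$ are both at most $F(T_k)$, so $\Phi_{k+1}\le\Phi_k-1$. The drift of $\Phi_k$ in a high iteration is thus at most $-5/6+2/6=-1/2$.

\medskip\noindent\emph{Number of iterations.} We have the following upper bounds on the drifts.
\[
\begin{array}{l|ccc}
&L_k&\Phi_k&V(\bar Y_k)\\\hline
\text{low}&-1/2&0&0\\
\text{high}&3/2&-1/2&0\\
\text{centered}&3/2&2&-3/8
\end{array}
\]
The nonnegative process $U_k=L_k+4\Phi_k+27V(\bar Y_k)$ therefore has drift at most $-1/2$ whenever $k<\tau$. Summing over $k$ and using $E[L_0]\le\sigma/W$, we obtain
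\begin{equation}\label{eq:tau}
E[\tau]\le2E[U_0]\le C(\Lambda+\ln\rho).
\end{equation}

\medskip\noindent\emph{Cost of an iteration.} Steps~1 and~3 together cost at most
\[
\frac C\gamma\cdot\frac{K\sigma}{w}=\frac C\gamma\,\rho^{7/12}(\ln\ln\rho)^{1/3},
\]
which is $O(\Psi(\rho)/\gamma)$. In Step~2, the call of \Narrow{} with index $i$ starts from a width greater than $(4/3)^{i-1}w$. By Lemma~\ref{lem:select}, and because $I\le C\ln(\sigma/w)$, these calls cost at most
\[
\frac C\gamma\sum_{i=1}^I\ln(2i)\left(1+i^4\Big(\frac9{16}\Big)^i\frac{\sigma^2}{w^2}\right)=O\!\left(\frac{\sigma^2}{\gamma w^2}\right).
\]
The final width is at most $w$, and $w\ge\kappa$. The fine sweep therefore has at most $4w/\kappa$ levels, with at most $C_q\gamma^{-1}\ln\ln\rho$ requests at each. By the choice of $w$,
\[
\frac{\sigma^2}{w^2}=\frac w\kappa\ln\ln\rho=(\rho\ln\ln\rho)^{2/3}.
\]
Step~2 is run with probability $4/\log_2\rho$. Given the past, each iteration thus has expected cost at most $C_q\Psi(\rho)/\gamma$. Together with \eqref{eq:tau} and the constant cost of Step~0, this proves \eqref{eq:main}. \qed

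\subsection{Proof of Theorem~\ref{thm:convex}}

For $y_*<v\le v'$, contracting $S_{v'}$ toward $x_*$ by the factor $(v-y_*)/(v'-y_*)$ gives a subset of $S_v$, by convexity. Hence
\begin{equation}\label{eq:convex}
p(v)\ge\left(\frac{v-y_*}{v'-y_*}\right)^np(v').
\end{equation}
In particular, $p(v)>0$ for all $v>y_*$.

We follow the invariant that $l\le y_*$ and $\bar Y<u$. By Chebyshev's inequality, $|\hat y-f(X_0)|<D$ in Step~0 except with probability at most $1/16$, and then the invariant holds initially.

Suppose it holds at the start of pass $i$ of Step~1, and put $y=y_*+H/8$. If $u\le y$, then already $\bar Y<y$. Otherwise, list the sweep levels above $y$, followed by $y$. This chain has at most $8n$ links. By \eqref{eq:convex}, the ratio of $p$ along each link is at least $(1+1/n)^{-n}\ge1/e$. Lemma~\ref{lem:sweep} gives $\bar Y<y$ after the sweep, except with probability at most $\delta_i$.

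Now $(l,u)$ is valid for $y$. By Lemma~\ref{lem:narrow}, so is the narrowed pair, except with probability at most $2\delta_i$. Decreasing $l$ by $H/8$ then restores the invariant. In all cases the new width is $3H/4+H/8=7H/8$.

The final width is $3D(7/8)^J\le\epsilon/2$, so the invariant gives $\bar Y<u\le y_*+\epsilon/2$. By Lemma~\ref{lem:select}, Step~2 then has $\mu<u$ and $f(\hat x)\le\mu+\epsilon/2$, except with probability at most $e^{-3}+1/20$. The total failure probability is at most
\[
\frac1{16}+3\sum_i\delta_i+e^{-3}+\frac1{20}<\frac12.
\]

The sweeps cost at most $C\gamma^{-1}nJ\ln(nJ)$. In pass $i$ we have $H>(8/7)^{i-1}\epsilon/2$, so the calls of \Narrow{} cost at most
\[
\frac C\gamma\sum_{i=1}^J\ln(2i)\left(1+i^4\Big(\frac{49}{64}\Big)^i\frac{\sigma^2}{\epsilon^2}\right)
=O\!\left(\frac1\gamma\Big(J\ln J+\frac{\sigma^2}{\epsilon^2}\Big)\right).
\]
Steps~0 and~2 cost at most $C\gamma^{-1}(1+\sigma^2/\epsilon^2)$. This proves \eqref{eq:convexcost}. The argument holds conditionally on any earlier runs, so the expected number of runs until a success is at most two. \qed

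\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The objective consists of blocks, each hiding a short run of closely spaced values at a random height. A search must either estimate that height or place requests densely at all possible heights. The change of measure below is the standard one from bandit lower bounds \cite{ACFS}.

\medskip\noindent\emph{The objective.} Define $c_0$ by $128c_0^{3/2}\ln\frac1{1-q}=1-q$, and set
\begin{gather*}
A=c_0(\rho\ln\ln\rho)^{2/3},\qquad\omega=\frac{\sigma}{4\sqrt A},\qquad h=\lceil\log_{1/q}\rho\rceil,\\
B=\left\lfloor\frac{\Lambda_0}{(2h+1)\ln(1/q)}\right\rfloor,\qquad M=(2h+1)B.
\end{gather*}
Since $(2h+1)\ln(1/q)\le3\ln(\rho/q)\le\Lambda_0$, we have
\begin{equation}\label{eq:BM}
B\ge\frac{\Lambda_0}{6\ln(\rho/q)},\qquad M\ge\frac{\Lambda_0}{2\ln(1/q)}.
\end{equation}
The \emph{rank} of $x\in[0,1]^n$ is the largest integer $j\le M$ with $x_1\le q^j$. For $0\le i<B$ and $0\le j\le2h$, call the rank $(2h+1)i+j$ \emph{position $j$ of block $i$}.

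Let $b_i=-i(\omega+(2h+1)\kappa)$, and let $\theta_0,\ldots,\theta_{B-1}$ be independent and uniform on $[0,\omega]$. In block $i$, let $f$ equal $b_i$ at position $0$ and $b_i-\theta_i-j\kappa$ at position $j\ge1$. At rank $M$, let $f=b_B-\epsilon$. Then $a=b_B$, only rank $M$ meets the target, and $\Lambda=M\ln(1/q)\le\Lambda_0$. The value falls by at least $\kappa$ from each rank to the next, so an interval $[y,y+\kappa)$ contains at most one value. For $y\ge a$ the ratio $p(y)/p(y+\kappa)$ is therefore $1$ or $q$, and Assumption~\ref{as}(ii) holds.

\medskip\noindent\emph{The sampler.} Attach to each request independent variables $\beta$ and $G$, where $\beta$ is Bernoulli with mean $\gamma$ and $G$ is integer-valued with $P(G\ge j)=q^j$ for $j\ge0$. Suppose the record is in block $i$. Let $s(t)$ be the smallest position of that block with value below $t$, if there is one. If $t>\bar Y$, then $s(t)$ exists and is at most the position of the record.

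If $t>\bar Y$ and $\beta=1$, the sampler returns a point of rank
\[
\min\{(2h+1)i+s(t)+G,\ M\}.
\]
Otherwise it returns a point of value $b_i$. In the first case, the returned value has the law of $f$ under $\zeta$ restricted to $S_t\cap\{f\le b_i\}$, so Assumption~\ref{as}(i) holds. Once the target is reached, let the sampler draw exactly from $S_t$ whenever $t>\bar Y$.

It suffices to bound $E[N]$ on average over the $\theta_i$. We may fix the randomization of the search and assume that $N$ is almost surely finite.

\medskip\noindent\emph{Bounded $\rho$.} With probability $1-q$ the initial rank is zero. Each operation increases the rank of the record by at most $\gamma q/(1-q)$ in conditional expectation. Hence $E[N]\ge(1-q)^2M/(\gamma q)$. By \eqref{eq:BM}, this proves the theorem when $\rho$ is below any given constant depending on $q$. We may therefore assume that $\rho$ is large enough for
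\begin{equation}\label{eq:large}
1\le A\le\rho,\qquad2h\kappa\le\omega,\qquad\exp\left(-\frac{h(1-q)^{16}}{2\sqrt{\ln\rho}}\right)\le\frac18.
\end{equation}

\medskip\noindent\emph{Reduction to one block.} By the memoryless property of $G$ and of the initial rank, the first rank that is at least $(2h+1)i$ equals $(2h+1)i$ with probability $1-q$. Condition on such an arrival, on the history up to it, and on $\theta_0,\ldots,\theta_{i-1}$. None of these involves $\theta_i$, which is still uniform.

Let $\mathcal E$ be the event that the record leaves block $i$ within the next $N_0=\lfloor A/\gamma\rfloor$ operations. We shall prove $P(\mathcal E)\le1/2$. Summing over the blocks then gives
\[
E[N]\ge\frac{B(1-q)N_0}2\ge\frac{(1-q)BA}{4\gamma},
\]
which with \eqref{eq:BM} is the assertion.

\medskip\noindent\emph{Change of measure.} Let $Q$ be the law of these $N_0$ operations when replications at all newly obtained points have mean $b_i$, whatever their ranks. The search is value-based, so under $Q$ its sequence of operations is independent of $\theta_i$ and of all the new variables $\beta$ and $G$.

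Compare $P$ and $Q$ on the history, including these hidden variables, stopped when the record leaves the block or after $N_0$ operations. The transitions differ only for replications at positions $1,\ldots,2h$. There the means differ by at most $2\omega$, by \eqref{eq:large}. Such points come from new requests with $\beta=1$. By the independence just noted, the expected number of these replications under $Q$ is at most $\gamma N_0\le A$. The chain rule for relative entropy gives
\[
\mathrm{KL}(Q\,\|\,P)\le A\,\frac{(2\omega)^2}{2\sigma^2}=\frac18.
\]
By Pinsker's inequality, $P(\mathcal E)\le Q(\mathcal E)+1/4$.

\medskip\noindent\emph{A covering bound.} It remains to show $Q(\mathcal E)\le1/4$. Keep $s(\cdot)$ defined relative to block $i$. To each request among the $N_0$ operations for which $\beta=1$ and $s(t)$ exists, assign the integer interval $[s(t),s(t)+G]$, whether or not $t>\bar Y$. On $\mathcal E$, every position $j\le2h$ is \emph{bridged}, meaning that some interval contains both $j$ and $j+1$. Indeed, the request that first takes the record past $j$ supplies such an interval.

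Let $Z_j$ be the number of intervals containing $j$. For a fixed $t$ and $j'\ge2$, the event $s(t)=j'$ confines $\theta_i$ to an interval of length $\kappa$, so it has probability at most $\kappa/\omega$. Treating the starting positions $0$ and $1$ separately, we obtain, for $h<j\le2h$,
\[
E_Q[Z_j]\le Aq^h+\frac{A\kappa}\omega\sum_{j'=2}^jq^{j-j'}\le\lambda,
\qquad\text{where }\lambda=1+\frac{4c_0^{3/2}\ln\ln\rho}{1-q}.
\]
Call a position $j\in\{h+1,\ldots,2h\}$ \emph{thin} if $Z_j\le16\lambda$. By Markov's inequality, $\sum_{j=h+1}^{2h}Z_j\le8\lambda h$ with probability at least $7/8$, and then at least $h/2$ positions are thin.

Condition on the operations, on $\theta_i$ and on the variables $\beta$. Reveal the intervals one position at a time, from left to right. On reaching $j$, the number $Z_j$ is known, and each of these $Z_j$ intervals ends at $j$ independently with probability $1-q$. A thin position therefore fails to be bridged with conditional probability at least
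\[
(1-q)^{16\lambda}=\frac{(1-q)^{16}}{\sqrt{\ln\rho}},
\]
by the choice of $c_0$. By \eqref{eq:large}, the probability that at least $h/2$ positions are thin and all of them are bridged is at most $1/8$. Hence $Q(\mathcal E)\le1/8+1/8$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:hase}}

Rescale the values so that $\epsilon=1/4$. Then $f(x)=\|x\|$ and $p(y)=y^n$ on $[0,1]$, and we must prove a bound $cn^3\sigma^2$. Put $s=\sigma/\sqrt R\le\sigma$ and $s'=\min\{s,1/4\}$.

After a record of value $y$, the level is $T=y+s(z_{\alpha/2}+Z)$ with $Z$ standard normal. The next record is $Y'=(\min\{y,T\})^+\xi^{1/n}$, where $\xi$ is uniform on $[0,1]$ and independent of $Z$. Thus
\begin{equation}\label{eq:drop}
E[y-Y']\le s+1/n.
\end{equation}
If $1/4<y\le3/4$ and $Z\ge1$, then $p(T)/p(y)\ge(1+s')^n$. Since $P(Z\ge1)>1/7$, the expected number of iterations from a record in $(1/4,3/4]$ to the next record is at least $(1+s')^n/7$.

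We next count such records. Consider the first record that is at most $3/4$. If it is the initial point, or was drawn with $T>3/4$, it is distributed as $\frac34\xi^{1/n}$. Otherwise $T\le3/4$, although $T$ had mean greater than $3/4$. The normal tail is log-concave, so $3/4-T$, conditioned on being nonnegative, is stochastically smaller than $s|Z|$. In all cases, this first record stochastically dominates $(3/4-s|Z|)^+\xi^{1/n}$. It therefore exceeds $1/2$ with probability at least
\[
P(s|Z|\le1/12)\,P(\xi^{1/n}>3/4)\ge\frac c{1+s}.
\]
From there the record must fall by more than $1/4$. By \eqref{eq:drop}, this takes at least $1/(4(s+1/n))$ records in $(1/4,3/4]$ on average.

Whether a record lies in this range is decided before its estimation error $Z$ is drawn, so the bound on the number of records may be multiplied by the bound on the waiting time. Each iteration costs $R=\sigma^2/s^2$ evaluations. The expected number of evaluations is therefore at least
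\[
c\,\frac{\sigma^2}{s^2}\cdot\frac{n\,(1+s')^n}{(1+s)(1+ns)}.
\]
If $s\le1/4$ and $n\ge3$, Bernoulli's inequality gives $(1+s)^n\ge(1+ns/3)^3$, and the expression is at least a constant times $n^3\sigma^2$. If $s>1/4$, it is at least $c(5/4)^n/(1+\sigma)^2$, which exceeds $n^3\sigma^2$ once $n$ is large in terms of $\sigma$. \qed

\end{appendices}

\end{document}
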